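# The price of ignoring the topology in non-Bayesian social learning with stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social learning model of Vial and Subramanian, an adversary attaches stubborn agents (bots) to a network, choosing their positions from the degrees alone. We determine how far this strategy can be improved by an adversary who sees the whole network, when the network is a directed configuration model. For all positive degrees and every horizon $T$ exceeding the mean degree and a constant, the degree-based strategy matches the best informed one, up to any fixed error, once its budget is multiplied by $O(\xi^{-1}\log(1+\xi T))$. Here $\xi$ is an explicit branching rate of the degree sequence. We construct examples showing that this factor is optimal in the worst case for each lower bound on $\xi$ up to $1/6$. When that lower bound is fixed and positive, the worst-case value of the topology is thus a factor $\Theta(\log T)$ in the budget.

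## I. Introduction

Someone who wants to spread a false story on a social network must decide whom to approach. Follower counts are usually public, whereas the full list of who follows whom is not. It is natural to ask how much a platform protects its users by hiding this list.

We study this question in the model of Vial and Subramanian [1]. Agents combine private signals with their neighbors' beliefs until a horizon $T$, while bots promote a false state. For the directed configuration model (DCM) with moment conditions and $T=O(\log n)$, [1] shows that the outcome is governed by one statistic $\tilde p_n$ of the degrees. It then proposes that the adversary minimize $\tilde p_n$. In experiments, this rule beats PageRank heuristics that use the entire graph. However, the analysis fixes the number of bots at each agent *before* the edges are drawn. It therefore does not say how the rule compares with the best placement for the realized graph, even on the DCM.

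In the first part of the paper (Section III), we limit the possible improvement. Let $\xi$ be the probability that two random walkers who have just crossed the same uniformly chosen edge continue along different edges, and set

$$\Lambda(\xi,T)=\frac{\log(1+\xi T)}{\xi},\qquad \Lambda(0,T)=T. \tag{1}$$

Theorem 1 shows that on the DCM, the rule of [1] with $O(\Lambda b)$ bots does as much damage, up to any fixed error, as the best informed placement of $b$ bots. The theorem needs no moment condition and no upper bound on $T$. It requires only that $T$ exceed the mean degree and a constant. The proof also gives a lower bound on the budget of any successful adversary (Corollary 1).

In the second part (Section IV), we construct informed attacks. For an explicit family of degree sequences, an informed adversary saves a factor of order $\Lambda$ over *every* rule based on degrees (Theorem 2). Hence (1) has the right worst-case dependence on both parameters, for $\xi\le1/6$ (Corollary 2). We also show that an unbounded saving is common. For bounded degrees and $T\to\infty$ with $T\le n^{1/3}$, it occurs whenever a positive fraction of agents have more followers than followees (Theorem 3).

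Section II defines the model and Section V discusses related work. The proofs are in the appendices.

*Notational conventions:* We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $y_+=\max\{y,0\}$. Logarithms are natural unless a base is shown. We use $\mathbb P_G$ and $\mathbb E_G$ for probability and expectation given the graph $G$. Constants hidden in $O(\epsilon)$ are absolute.

## II. Learning model

Let $G$ be a directed multigraph on the agents $[n]$, where $j\to i$ means that $i$ observes (follows) $j$. Agent $i$ has out-degree $o_i\ge1$ and in-degree $a_i\ge1$; these are $d_{out}(i)$ and $d_{in}^A(i)$ in [1]. Put $m=\sum_i o_i=\sum_i a_i$ and $r_i=o_i/a_i$. A *placement* $d\in\mathbb N_0^n$ makes agent $i$ observe $d(i)$ bots as well. Its cost is $|d|=\sum_i d(i)$.

Fix the true state $\theta\in(0,1)$ and a weight $\eta\in(0,1)$. Agent $i$ has a $\mathrm{Beta}(\alpha_t(i),\beta_t(i))$ belief, with $\alpha_0(i)\in(0,\bar\alpha]$ and $\beta_0(i)\in(0,\bar\beta]$ for constants $\bar\alpha,\bar\beta$. It receives independent $\mathrm{Bernoulli}(\theta)$ signals $s_t(i)$ and updates

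$$\alpha_t(i)=(1-\eta)\big(\alpha_{t-1}(i)+s_t(i)\big)+\frac{\eta}{a_i+d(i)}\sum_{j\to i}\alpha_{t-1}(j). \tag{2}$$

The sum includes bots and counts multiplicities. The update for $\beta_t$ has $1-s_t(i)$ in place of $s_t(i)$. A bot follows the same rule, but observes only itself, receives only zero signals, and starts from $(0,\bar\beta)$. The *estimate* of $i$ is $\theta_t(i)=\alpha_t(i)/(\alpha_t(i)+\beta_t(i))$. Placements are always chosen independently of the signals.

We measure damage using a random walk on $G$. Let $X_0$ be a uniform agent, and obtain $X_{t+1}$ by following a uniform incoming edge of $X_t$ backwards. At each visit to $i$, toss an independent coin with success probability

$$\kappa_i=\frac{d(i)}{a_i+d(i)},$$

and let $\tau_d\ge0$ be the time of the first success. A success represents a move to a bot. Independently, let $U$ be uniform on $\{0,\dots,T-1\}$ and let $J\sim\mathrm{Binomial}(U,\eta)$. The *loss* and the *optimal informed loss* are

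$$L(G,d)=\mathbb P_G(\tau_d<J),\qquad L^*(G,b)=\max_{|d|\le b}L(G,d). \tag{3}$$

The following restates the random walk representation of [1]; see Appendix IV for a proof.

**Proposition 1.** *Fix $G$ and $d$, and let $i^*$ be a uniform agent. Then $\theta-\mathbb E\,\theta_T(i^*)$ and $\mathbb E|\theta_T(i^*)-\theta|$ both differ from $\theta L(G,d)$ by at most $\frac1{2\sqrt T}+\frac{\bar\alpha+\bar\beta}{(1-\eta)T}$.*

Thus, for large $T$, a loss near $0$ means that agents learn $\theta$, and a loss near $1$ means that they adopt the bots' estimate $0$.

A Bernoulli($\eta$) counting process spends expected time $1/\eta$ at each value, so $\mathbb P(J=j)\le1/(\eta T)$. Consequently, for every $y\ge0$,

$$1-L(G,d)\le\mathbb P_G(\tau_d>y)+\frac{y+1}{\eta T}. \tag{4}$$

## III. Learning outcome

### A. Graph model

Fix the degrees. Give agent $i$ a set of $a_i$ *instubs* and $o_i$ *outstubs*. The DCM is formed by a uniform bijection $\sigma$ from instubs to outstubs. In each move, the walk chooses a uniform instub $f$ of the current agent and passes through $\sigma(f)$ to its owner.

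We may reveal $\sigma(f)$ only when $f$ is first chosen. The revealed outstubs then form an initial segment of a uniformly random ordering of all outstubs. In particular, for a fixed set $W$ of outstubs,

$$\mathbb P(\text{the first $t$ moves use an outstub of }W)\le t|W|/m. \tag{5}$$

The degree-based rule of [1] maximizes

$$\Phi(d)=1-\tilde p_n(d)=\frac1m\sum_i o_i\kappa_i. \tag{6}$$

Let $d_B^{opt}$ be any fixed maximizer subject to $|d|\le B$. It is computed by [1, Algorithm 1], or by greedy marginal allocation [2], since $\Phi$ is separable and concave.

Finally, the *branching rate* is

$$\xi=\sum_i\frac{o_i}{m}\Big(1-\frac1{a_i}\Big). \tag{7}$$

We abbreviate $\Lambda=\Lambda(\xi,T)$. Since $\Lambda=\int_0^T(1+\xi t)^{-1}dt$ decreases in $\xi$, we have $\Lambda\le T$ and

$$\chi\Lambda\ge\log(1+\chi T)\qquad\text{for all }\chi\ge\xi. \tag{8}$$

### B. Main result

**Theorem 1.** *For all $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta)$ with the following property. Let $G$ be the DCM with any positive degrees, let $T\ge\max\{C,m/n\}$, and let $b,B\in\mathbb N$ satisfy $B\ge C\Lambda(\xi,T)\,b$. Then*

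$$\mathbb P\Big(L(G,d_B^{opt})\ge L^*(G,b)-\delta\Big)\ge1-\delta.$$

We make three observations.

- The competitor may use the entire graph and unlimited computation. The theorem therefore covers PageRank and every other centrality measure.
- If $\xi$ is bounded away from zero, the budget factor is $O(\log T)$. This holds, for example, if all $a_i\ge2$. At the horizons studied in [1], the factor is then $O(\log\log n)$.
- For every degree sequence, the factor is $O(T)$, whatever the size of the network.

The proof also shows that learning survives any sufficiently small informed attack.

**Corollary 1.** *Consider a sequence of DCMs with $T\to\infty$ and $T\ge m/n$, and let $\bar r=\max_i r_i$. Suppose that $b\in\mathbb N$ satisfies $b=o\big(m/(\bar r\,T\Lambda)\big)$. Then $\theta_T(i^*)\to\theta$ in probability under any placements of cost at most $b$, even if they depend on $G$.*

The proofs are in Appendices I and III. Here we illustrate informally where (1) comes from, taking $\bar r$ bounded and $\xi T$ large.

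Sample $N$ walks of length $T$. A placement that absorbs most walks also absorbs most of the sample, and the sample reveals at most $NT$ edges. A walk joins an earlier one at rate about $NT/m$ and leaves it at rate about $\xi$. If $N$ is a small multiple of $\xi m/T$, the number of walks on an edge should therefore have an exponential tail.

Each walk has about $\xi T$ unbranched stretches, so a typical walk never has more than $O(\log(1+\xi T))$ companions at once. One bot intercepts only about that many typical walks. An informed adversary thus needs order $N/\log(1+\xi T)\asymp m/(T\Lambda)$ bots, whereas order $m/T$ suffice without information.

### C. Comments on assumptions

The condition $T\ge m/n$ enters because $X_0$ is uniform, whereas (6) weights agents by out-degree. It holds eventually under assumptions A1 and A4 of [1]. The rate $\xi$ equals $1-\tilde q_n$ in the notation of [1], evaluated without bots. Assumption A3 of that paper keeps it away from zero when the bot density vanishes.

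Theorem 1 concerns the exact maximizer of (6), and we do not analyze its randomized approximation [1, Algorithm 2]. The graph is the DCM with loops and multiple edges retained, as in [1]. We have not optimized the constants.

## IV. Informed adversaries

We now show that the extra budget in Theorem 1 is needed. Call a possibly random placement *uninformed* if it is independent of $G$. It may depend on the degrees and on $T$ in any way. Considering $X_0$ and then applying (5), an uninformed placement of cost at most $B$ satisfies

$$\mathbb E\,L(G,d)\le \frac{TB\max_i o_i}{n}. \tag{9}$$

### A. A matching construction

Let $D\ge2$ be an integer dividing $n$. Take $n/D$ *readers*, with $(o_i,a_i)=(1,D)$. The remaining agents are *relays*, with $(o_i,a_i)=(2,1)$. Then

$$m=2n-\frac nD,\qquad \xi=\frac{D-1}{D(2D-1)}\in\Big[\frac1{3D},\frac1{2D}\Big].$$

**Theorem 2.** *For all $\delta,\eta\in(0,1)$ there is $C$ such that the following hold for this DCM whenever $T\ge CD$ and $n\ge T^3$.*

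*(a) Every uninformed placement of cost at most $\delta n/(2T)$ has $\mathbb E\,L(G,d)\le\delta$.*

*(b) If $b\ge \dfrac{Cn}{TD\log(T/D)}$, then $\mathbb E\,L^*(G,b)\ge1-\delta$.*

Part (a) is (9), and part (b) is proved in Appendix II-A. Each reader feeds a tree of relays. The adversary attacks the roots of the largest such trees, which cannot be recognized from their degrees.

**Corollary 2.** *For all $\delta,\eta\in(0,1)$ there are $c,T_0>0$ with the following property. For every $\xi_0\in[0,1/6]$ and $T\ge T_0$, there are a degree sequence with $\xi\ge\xi_0$ and $m\le 2n$, and a budget $b$, such that $\mathbb E\,L^*(G,b)\ge1-\delta$, while every uninformed placement of cost at most $c\Lambda(\xi_0,T)\,b$ has $\mathbb E\,L(G,d)\le\delta$.*

*Proof.* Take $C\ge3$ from Theorem 2 and $T_0=2C$. Let $D=\min\{\lfloor1/(3\xi_0)\rfloor,\lfloor T/C\rfloor\}\ge2$, omitting the first term if $\xi_0=0$. Then $\xi\ge\xi_0$.

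If $D=\lfloor T/C\rfloor$, then $D\log(T/D)\ge T/(2C)$. Otherwise $D\ge1/(6\xi_0)$ and $T/D\ge\max\{3\xi_0T,3\}\ge1+\xi_0T$. In both cases $D\log(T/D)\ge\Lambda(\xi_0,T)/(2C)$.

Take any admissible $n$ and the least integer $b$ allowed in part (b). Then $b\le2Cn/(TD\log(T/D))$, so part (a) gives the claim with $c=\delta/(8C^2)$. ∎

For fixed $D$, Corollary 1 and Theorem 2 locate the informed threshold at $b\asymp n/(T\log T)$ when $T\to\infty$ and $T\le n^{1/3}$. If $n/(T\log T)\ll b\ll n/T$, every placement has $T(1-\tilde p_n)\to0$, yet an informed placement drives the estimates to $0$. So the learning criterion in [1, Theorem 1] does not extend to bots placed after the graph is drawn.

### B. General bounded degrees

If $o_i=a_i$ for every $i$, the degrees form a stationary measure. Then $\mathbb P_G(X_t=i)\le a_i/n$, so $L^*(G,b)\le Tb/n$, and even an informed adversary needs order $n/T$ bots. A positive fraction of unbalanced agents changes this.

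**Theorem 3.** *Fix integers $\Delta\ge k>a\ge1$ and a number $p>0$. Consider DCMs in which all degrees are at most $\Delta$ and at least $pn$ agents have $(o_i,a_i)=(k,a)$. Suppose that $T\to\infty$, $T\le n^{1/3}$, and*

$$\frac{bT}{n}\,(\log T)^{1-\log a/\log k}\to\infty.$$

*Then $L^*(G,b)\to1$ in probability.*

See Appendix II-B for a proof. By (9), the saving over uninformed placements is unbounded. In particular, the phenomenon does not rely on agents of in-degree one. We do not claim that the exponent is optimal for $a\ge2$.

## V. Related work

The model, the walk representation and the objective (6) come from [1]. Related opinion dynamics on random directed graphs are analyzed in [3]. Placement of stubborn agents on a known graph is studied in [4], [5], and the selection of vertices hit by many walks of given length in [6]. Masuda [7] found numerically that out-degree can be a poor guide to targeting on a directed network.

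Akbarpour, Malladi and Saberi [8] measure the value of network information by the additional seeds needed to replace it, and we adopt their viewpoint. Eckles et al. [9] study seeding with limited graph queries. These works concern cascade-type diffusion, whereas our loss is an absorption probability and the answer depends on the horizon.

The closest probabilistic results concern the largest stationary probability $\pi_{\max}$ of the DCM. For degrees between $2$ and a constant, Caputo and Quattropani [10] bound $n\pi_{\max}$ above and below by powers of $\log n$. The trees and the exponent in Theorem 3 are adapted from their lower bound. Cai et al. [11] prove $\pi_{\max}=O(\log n\cdot\max_i o_i/m)$, and a PageRank analogue, assuming $2\le a_i=O(1)$ and a bounded out-degree moment of order greater than two. A union bound over bots based on these estimates carries the factor $\log n\cdot\max_i o_i$. Theorem 1 has no such factor and needs none of these degree assumptions.

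Several other ideas are borrowed. Generating walks together with the graph follows [12]. Bounding an optimum by the optimum for a sample is standard in stochastic programming [13]. Coding trees by excursions is classical; see, e.g., [14]. Finally, the scale $n/T^2$ at the endpoint $D\asymp T$ of Theorem 2 is familiar from preprocessing attacks on discrete logarithms, which store points hit by many pseudorandom walks [15], [16].

## Appendix I. Proof of Theorem 1 (outline)

We deduce the theorem from three lemmas, two of which are proved in Appendix III. Fix $\epsilon\in(0,1/4]$. Given $\lambda\ge1$, call agent $i$ *heavy* if $r_i>\lambda$. Let $\zeta$ be the first time the walk is at a heavy agent.

The first lemma shows that the degree-based rule nearly saturates agents with large $r_i$.

**Lemma 1.** *For $d=d_B^{opt}$ and every $i$, we have $(1-\kappa_i)^2r_i\le2m\Phi(d)/B$.*

*Proof.* The $j$-th bot at $i$ adds $o_ia_i/((a_i+j-1)(a_i+j))$ to $m\Phi$. These gains are positive and decrease in $j$. Hence $|d|=B$, and the last bot at some agent $i'$ has gain at most $m\Phi(d)/B$.

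One more bot at any agent $i$ would gain no more than this. For $i=i'$ this follows from monotonicity, and for $i\ne i'$ from optimality, since the bot could be moved. The gain in question is at least $o_ia_i/(2(a_i+d(i))^2)=r_i(1-\kappa_i)^2/2$. ∎

The second lemma limits what an informed adversary can achieve away from heavy agents.

**Lemma 2.** *There is $c(\epsilon)>0$ such that, if $\lambda\ge1$, $b\in\mathbb N$, $T\ge m/n$ and $\lambda bT\Lambda\le c(\epsilon)m$, then*

$$\mathbb E\max_{|d|\le b}\mathbb P_G\big(\tau_d<\min\{T,\zeta\}\big)=O(\epsilon).$$

The third gives conditions under which a fixed placement absorbs the walk in time of order $1/\Phi$.

**Lemma 3.** *Let $\lambda\ge1$, and let $d$ be a fixed placement with $\kappa_i\ge1-\epsilon$ for all heavy $i$. If $t\in\mathbb N$ satisfies $t\Phi(d)\ge1/\epsilon$ and $t\le\epsilon^2\max\{\xi,\epsilon/t\}\,m/\lambda$, then $\mathbb P(\tau_d>t/\epsilon)=O(\epsilon)$.*

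*Proof of Theorem 1.* Write $d=d_B^{opt}$ and $\Phi=\Phi(d)$. We show that, for $C$ large in terms of $\epsilon$ and $\eta$,

$$\mathbb E\big(L^*(G,b)-L(G,d)\big)_+=O(\epsilon).$$

The theorem then follows from Markov's inequality, with $\epsilon$ a small multiple of $\delta^2$. We take $C\ge1/(\eta\epsilon)$ and set $\lambda=2m\Phi/(\epsilon^3B)$. By Lemma 1,

$$r_i>\epsilon\lambda\quad\Longrightarrow\quad\kappa_i\ge1-\epsilon. \tag{10}$$

*Case 1: $\lambda<1$.* Agents with $r_i\le\epsilon\lambda$ own at most $\epsilon m$ outstubs. By (5) and (10), $\mathbb P(\tau_d>1)\le2\epsilon$. Then (4) gives $1-\mathbb E L(G,d)=O(\epsilon)$, which suffices because $L^*\le1$.

*Case 2: $\lambda\ge1$ and $\eta T\Phi\ge\epsilon^{-3}$.* Let $t=\lceil1/(\epsilon\Phi)\rceil$. Then $t\le2/(\epsilon\Phi)\le2\epsilon^2\eta T\le T$, and $m/\lambda\ge\epsilon^4Bt/4$. By (8),

$$\max\{\xi,\epsilon/t\}\,B\ge C\log(1+\epsilon).$$

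So Lemma 3 applies for large $C$. Using (4) with $y=t/\epsilon$, we again get $1-\mathbb E L(G,d)=O(\epsilon)$.

*Case 3: $\lambda\ge1$ and $\eta T\Phi<\epsilon^{-3}$.* For every $G$,

$$L^*(G,b)\le\mathbb P_G(\zeta<J)+\max_{|d'|\le b}\mathbb P_G\big(\tau_{d'}<\min\{T,\zeta\}\big),$$

whereas (10) gives $L(G,d)\ge(1-\epsilon)\mathbb P_G(\zeta<J)$. Moreover, $\lambda bT\Lambda/m\le2/(\eta\epsilon^6C)$. For large $C$, Lemma 2 completes the proof. ∎

*Proof of Corollary 1.* Take $\lambda=\bar r\ge1$, so that no agent is heavy. Since $\epsilon$ is arbitrary, Lemma 2 gives $\mathbb E L^*(G,b)\to0$. Now apply Proposition 1. ∎

## Appendix II. Section IV proof details

### A. Proof of Theorem 2(b)

Fix $\epsilon\in(0,1/4]$ and set

$$h=\frac TD,\quad \ell=\Big\lfloor\frac{D^2\log h}{8}\Big\rfloor,\quad t=\lfloor\epsilon\eta T\rfloor,\quad j=\Big\lfloor\frac t{4D}\Big\rfloor,\quad b_0=\Big\lceil\frac n{\epsilon j\ell}\Big\rceil.$$

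In this proof, "with high probability" refers to $h\to\infty$, uniformly in $D$ and $n\ge T^3$. For large $h$ we have $\ell\ge\max\{2,D^2\log h/16\}$, $j\ge\epsilon\eta h/8$ and $4j\ell\le n$. Hence $b_0\le16n/(\epsilon^2\eta h\ell)$.

**The placement.** The *basin* of a reader is the smallest set of outstubs with two properties: it contains the reader's outstub, and whenever a member is matched to a relay's instub, it contains both outstubs of that relay. Its *leaves* are the members matched to reader instubs.

Basins are disjoint binary trees, so at least half of the members of each are leaves. If a basin has more than one member, the relay observing its reader is its *gate*. A walk passing through a leaf of such a basin visits the gate before it next visits a reader.

The basins are determined by $\mathcal R$, the restriction of $\sigma$ to relay instubs. Target the $b_0$ largest basins that have gates (all of them, if there are fewer), breaking ties by label. Put $\lceil1/\epsilon\rceil$ bots on each targeted gate. The cost is at most $C(\epsilon,\eta)\,n/(TD\log h)$.

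**Step 1: With high probability, at least $b_0\ell/2$ leaves are targeted.** Explore the basins one after another, revealing the partner of one member at a time. Record $+1$ for a relay instub and $-1$ for a reader instub. A basin is finished exactly when the running sum reaches a new strict minimum.

The record is an initial segment of a uniform arrangement of $n-n/D$ plus signs and $n$ minus signs. It ends when the sum first reaches $-n/D$, which is also the sum of the whole arrangement.

Let $P_s$ be the fraction of plus signs among the entries remaining after the first $s$. This is a martingale with $P_0=\frac12-\frac1{4D-2}$, and its increments up to time $m/2$ are at most $2/m$ in absolute value. By Doob's inequality, it stays within $1/(8D)$ of $P_0$ until then, except with probability $128D^2/m$. So with high probability,

$$p:=\frac12-\frac1{2D}\le P_s<\frac12\qquad\text{for all }s\le m/2.$$

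The upper bound means that the remaining entries have negative sum, so the exploration has not ended. By the lower bound, we can couple the entries so that, on this event, they dominate i.i.d. signs with plus probability $p$.

Split the first half of the arrangement into $\lfloor m/(4\ell)\rfloor\ge n/(8\ell)$ blocks of length $2\ell$. Call a block *high* if its partial sums $S_\ell,\dots,S_{2\ell}$ are all nonnegative. This is an increasing event. The last $\ell$ entries of a high block belong to a single basin.

For fair signs, the reflection principle shows that $\max_{0\le i\le\ell}(S_\ell-S_{\ell+i})$ is stochastically dominated by $|S'_\ell|$, where $S'_\ell$ is an independent copy of $S_\ell$. A block is then high with probability at least $\mathbb P(S_\ell\ge|S'_\ell|)\ge1/4$. For signs with plus probability $p$, Cauchy–Schwarz applied to the likelihood ratio gives probability at least

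$$\frac1{16}\big(4p(1-p)\big)^{2\ell}=\frac1{16}(1-D^{-2})^{2\ell}\ge\frac{e^{-4\ell/D^2}}{16}\ge\frac1{16\sqrt h}.$$

The number of high blocks in the i.i.d. sequence is thus binomial with mean at least $n/(128\ell\sqrt h)$. The ratio of this mean to $b_0$ tends to infinity, so with high probability there are at least $b_0$ high blocks. Any $b_0$ of them identify at most $b_0$ basins with gates, of total size at least $b_0\ell$. This proves Step 1.

**Step 2: The walk is absorbed.** Given $\mathcal R$, the $n$ reader instubs are matched uniformly to the $n$ remaining outstubs. The partners of the distinct reader instubs chosen by the walk form an initial segment of a uniform ordering of these outstubs. On the event of Step 1, the first $j$ entries of that ordering miss all targeted leaves with probability at most

$$\exp\big(-jb_0\ell/(2n)\big)\le e^{-1/(2\epsilon)}\le2\epsilon.$$

We next estimate two events without conditioning on $\mathcal R$. The agents $X_0,\dots,X_t$ are distinct except with probability at most $2t^2/(m-t)$. When they are distinct, $X_1,\dots,X_t$ own the first $t$ outstubs of a uniform ordering. The number of reader outstubs among those entries is hypergeometric with mean $t/(2D-1)\ge2j$. By Chebyshev's inequality, it exceeds $j$ with high probability.

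Thus, except with probability $O(\epsilon)$, the first $j$ departures from readers use distinct instubs, each leads to another reader by time $t$, and one passes through a targeted leaf. The walk then visits a targeted gate by time $t$. The coin at its first such visit fails with probability at most $\epsilon$. By (4), $1-\mathbb E L(G,d)=O(\epsilon)$. Take $\epsilon$ to be a small multiple of $\delta$. ∎

### B. Proof of Theorem 3

Discarding bots if necessary, assume $b\le n/T$; the hypothesis on $b$ is preserved. Call the agents with degrees $(k,a)$ *marked*. Let $h$ be the largest integer with $k^h\le\log T/(8\log(2\Delta/p))$. Then $(k/a)^h\asymp(\log T)^{1-\log a/\log k}$.

Independently of $G$, choose a uniform set of $\lfloor nT^{-1/4}\rfloor$ marked agents as *roots*. For each root in turn, reveal its followers breadth-first for $h$ generations. Abandon the attempt as soon as a follower is unmarked, is a root, or has been seen before.

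An attempt reveals at most $2k^h$ pairs, so $o(n)$ agents are seen in total. Each reveal is therefore acceptable with conditional probability at least $p/(2\Delta)$, and each attempt succeeds with conditional probability at least $T^{-1/4}$. With probability tending to one, at least $n/(2\sqrt T)\ge b$ attempts succeed. Put one bot on each of $b$ successful roots.

Now run the walk, revealing further pairs as needed. Call a move *fresh* if it reveals a pair. The last generations of the targeted trees own $bk^{h+1}$ outstubs, all initially unrevealed. Consider any of the first $T$ fresh moves. Given the past, it enters one of these trees and is followed by a direct climb and a successful coin at the root with probability at least

$$q=\frac{bk^{h+1}-T}{m\,a^h(a+1)}.$$

This outcome is decided before the next fresh move. The hypotheses give $b/T\to\infty$ and $qT\to\infty$.

Fix $\epsilon\in(0,1)$ and let $t=\lfloor\epsilon\eta T\rfloor$. The walk repeats an agent by time $t$ with probability at most $\Delta t^2/(m-t)\to0$. The move from $X_s$ can use a pair revealed by the adversary only if a root is reachable from $X_s$ within $h$ moves. Since the roots are independent of the graph and the walk, this has probability at most $\Delta^{h+1}T^{-1/4}/p\to0$.

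By Markov's inequality, at least $t/2$ of the first $t$ moves are fresh with probability tending to one. Hence $\mathbb P(\tau_d>t+h)\le(1-q)^{t/2}+o(1)\to0$. Now (4) gives $\limsup(1-\mathbb E L^*(G,b))\le\epsilon$, and $\epsilon$ is arbitrary. ∎

## Appendix III. Proof of Theorem 1 (details)

### A. An exploration estimate

Fix $\lambda\ge1$ and put $\mu=m/\lambda$. Fix a nonempty set $W$ of outstubs, called *walls*, containing all outstubs of heavy agents. The *stopped walk* ends immediately if it starts at a heavy agent, and otherwise ends on passing through a wall.

An outstub is *branching* if it is a wall or its owner has $a_i\ge2$. Let $\chi m$ be the number of branching outstubs. By (7), $\chi\ge\max\{\xi,|W|/m\}$.

An instub is *open* until its partner is revealed. An *exploration* performs steps $s=0,1,\dots$. At step $s$ it picks an open instub $f_s$, using the past and independent randomness, and reveals $x_s=\sigma(f_s)$. It may end at any time, and it performs at most

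$$M=\lfloor\epsilon^2\chi\mu\rfloor\le\chi\mu/16$$

steps. Let $\mathbb E_s$ denote expectation given everything just before $x_s$ is revealed. Given this information, $x_s$ is uniform over $m-s\ge m/2$ outstubs.

The *$s$-walk* is the stopped walk, halted also on choosing an instub that is open after $s$ steps. Let $g_s(i,f)$ be the probability that the $s$-walk from agent $i$ ever chooses $f$. For an outstub $x$ of $i$, put $g_s(x,f)=g_s(i,f)1(x\notin W)$. Define

$$Z_s(f)=\frac1\lambda\sum_io_i\,g_s(i,f),\qquad z_s=Z_s(f_s),\qquad u_s(f)=g_{s+1}(x_s,f).$$

Note that $Z_0(f)\le1$ and $\sum_fZ_0(f)\le\mu$.

We will control exponential moments of $Z_s$ using a decreasing exponent:

$$\rho_0=\epsilon\chi,\qquad\rho_{s+1}=\rho_s-\frac8\mu e^{\rho_sz_s}.$$

Step $s$ is *good* if $\rho_{s+1}\ge\rho_0/2$ and $g_s(x_s,f_s)\le1/2$. Let $I_s$ be the indicator of this event. The exploration *fails*, and ends, at its first step that is not good.

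As long as all steps are good, the $s$-walk ends almost surely from every start. This follows by induction, since each passage through the newest pair is followed by another with probability at most $1/2$.

**Lemma 4.** *At each performed step, for every instub $f$,*

$$Z_{s+1}(f)\le Z_s(f)+z_su_s(f), \tag{11}$$

$$\mathbb E_s\,g_s(x_s,f)\le\frac{2Z_s(f)}\mu,\qquad \mathbb E_s[I_su_s(f)]\le\frac{4Z_s(f)}\mu. \tag{12}$$

*Moreover,*

$$\mathbb E_s\sum_{f\notin\{f_0,\dots,f_s\}}u_s(f)^2\le1-\frac\chi4, \tag{13}$$

$$\frac{4z_s}\mu\le\frac{\rho_s-\rho_{s+1}}{\rho_0}. \tag{14}$$

*Proof.* A walk that needs the new pair to reach $f$ must first choose $f_s$. Therefore

$$g_{s+1}(i,f)\le g_s(i,f)+g_s(i,f_s)u_s(f),$$

which gives (11). The same inequality, started from $x_s$, gives $u_s(f)\le2g_s(x_s,f)$ on a good step. Since $\sum_xg_s(x,f)\le\lambda Z_s(f)$, we obtain (12).

For (13), note that $g_0(x,\cdot)$ describes the first instub chosen after $x$. For $f\notin\{f_0,\dots,f_s\}$, the differences $u_s(f)-g_0(x_s,f)$ are nonnegative. Because a walk chooses at most one open instub, they sum to at most $\sum_{j\le s}g_0(x_s,f_j)$. The sum in (13) is thus at most

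$$\sum_fg_0(x_s,f)^2+2\sum_{j\le s}g_0(x_s,f_j).$$

We have $\sum_{x,f}g_0(x,f)^2\le m(1-\chi/2)$ and $\sum_xg_0(x,f)\le\lambda$. So the expectation is at most

$$\frac{m(1-\chi/2)+2\lambda M}{m-M}\le\frac{1-3\chi/8}{1-\chi/16}\le1-\frac\chi4.$$

Finally, $\rho_s\ge\rho_0/2$ at a performed step, so $z_s\le2e^{\rho_sz_s}/\rho_0$. This is (14). ∎

**Lemma 5.** *Every exploration fails with probability at most $240\epsilon$.*

*Proof.* Let $\psi(y)=e^y-1-y$, and let $\Psi_s$ be the sum of $\psi(\rho_sZ_s(f))$ over instubs open after $s$ steps. We claim that

$$\mathbb E_s[I_s\Psi_{s+1}]\le\Psi_s-\frac\chi4\psi(\rho_sz_s). \tag{15}$$

The value $\rho_{s+1}$ is known before the reveal. If it is below $\rho_0/2$, the left side is zero, and (15) holds because $\Psi_s\ge\psi(\rho_sz_s)$.

Otherwise, we use the identity

$$\psi(y+w)=\psi(y)+\psi(w)+(e^y-1)(e^w-1),$$

and the bounds $\psi(uw)\le u^2\psi(w)$ and $e^{uw}-1\le ue^w$ for $u\in[0,1]$, $w\ge0$. Writing $Z=Z_s(f)$ and $u=u_s(f)$, inequality (11) gives

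$$\psi(\rho_{s+1}Z_{s+1}(f))\le\psi(\rho_{s+1}Z)+u^2\psi(\rho_sz_s)+ue^{\rho_sz_s}(e^{\rho_{s+1}Z}-1).$$

By (12), the last term multiplied by $I_s$ has expectation at most

$$(\rho_s-\rho_{s+1})Z(e^{\rho_{s+1}Z}-1)\le\psi(\rho_sZ)-\psi(\rho_{s+1}Z),$$

where we used convexity of $\psi$. Summing over open $f\ne f_s$ and applying (13) proves (15).

In the remaining sums, $s$ ranges over performed steps. Since $\psi(y)\le y^2$ on $[0,1]$, we have $\Psi_0\le\rho_0^2\mu$. Telescoping (15) gives

$$\mathbb E\sum_s\psi(\rho_sz_s)\le4\epsilon\rho_0\mu.$$

Using $e^y\le2+2\psi(y)$ and $M\le\epsilon\rho_0\mu$, we conclude that

$$\mathbb E\sum_s(\rho_s-\rho_{s+1})\le\frac{16}\mu(M+4\epsilon\rho_0\mu)\le80\epsilon\rho_0.$$

By Markov's inequality, the exponent falls below $\rho_0/2$ with probability at most $160\epsilon$. By (12), the conditional probability that $g_s(x_s,f_s)>1/2$ is at most $4z_s/\mu$. By (14), these probabilities have expected sum at most $80\epsilon$. ∎

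### B. Proof of Lemma 2

Put $\gamma=\epsilon/T$. Let $W$ consist of the outstubs of heavy agents together with a fixed set $W_0$ of $\lceil\gamma m\rceil$ outstubs. Set

$$N=\lfloor\epsilon^3\gamma\chi\mu\rfloor,\qquad k=\Big\lceil2\log_2\frac{\chi}{\gamma\epsilon^3}\Big\rceil.$$

Since $\chi T\ge\epsilon$, we have $k\le C(\epsilon)\log(1+\chi T)$. The hypothesis and (8) give $\epsilon^3\gamma\chi\mu\ge\epsilon^4b\log(1+\chi T)/c(\epsilon)$. We may therefore choose $c(\epsilon)$ so that

$$N\ge\tfrac12\epsilon^3\gamma\chi\mu\ge kb/\epsilon. \tag{16}$$

In particular $\gamma m\ge1$. By (5), the walk uses $W_0$ within $T$ moves with probability at most $2\epsilon$, and this event does not depend on $d$. It remains to bound the probability of a successful coin strictly before the stopped walk ends.

**Step 1: From coins to weights.** Give each instub of $i$ the weight $\min\{1,d(i)/a_i\}$. The total weight is at most $b$. Let $R_d$ be the total weight of the distinct instubs chosen by the stopped walk.

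Consider a visit to $i$, before the walk ends, with $d(i)\ge1$ and accumulated weight below $1/2$. Each instub of $i$ weighs at least $1/a_i$, so fewer than half of them have been chosen. The expected weight added by the next choice is therefore at least $\kappa_i/2$.

It follows that some coin at such a visit succeeds with probability at most $2\mathbb E_G\min\{R_d,3/2\}$. Any other success requires $R_d\ge1/2$. Altogether, the probability of a success before the walk ends is at most $5\mathbb E_G\min\{R_d,1\}$.

Now take $N$ stopped walks, independent given $G$, with weights $R_d^1,\dots,R_d^N$. A maximum of expectations is at most the expected maximum, so it suffices to prove

$$\mathbb E\max_{|d|\le b}\frac1N\sum_{j=1}^N\min\{R_d^j,1\}=O(\epsilon). \tag{17}$$

**Step 2: Generating the sample.** Run the walks in turn, revealing pairs as needed. This is an exploration. Let $\mathcal S$ be the event that all $N$ walks end within $M$ steps and without failure.

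At most $N\le\gamma m/2$ walls are ever revealed. Each step therefore ends the current walk with conditional probability at least $\gamma/2$, and the expected number of steps is at most $2N/\gamma$. By (16), $M\ge\epsilon^2\chi\mu/2$, so all $M$ steps are used with probability at most $4\epsilon$. With Lemma 5, we get $\mathbb P(\mathcal S^c)\le244\epsilon$.

**Step 3: An exponential moment.** Divide the process into rounds of two kinds. A *launch* starts a new walk and runs it until it ends or chooses an open instub. A *step round* reveals a pair and, if the step is good, continues the current walk in the same way.

Let $\nu(f)$ be the number of walks that have chosen $f$ so far. After $j$ launches and $s$ good step rounds, put

$$Y(f)=2^{\nu(f)}\exp\big((\rho_s-j\lambda/n)Z_s(f)\big).$$

As $T\ge m/n$, we have $N\lambda/n\le\epsilon^4\chi\le\rho_0/2$. So the coefficient of $Z_s(f)$ lies in $[0,\rho_s]$, and $Y(f)\ge1$.

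Let $\omega(f)=2\chi$ while $f$ is open, and $\omega(f)=1(\sigma(f)\text{ is branching})$ afterwards. We claim that $\omega(f)(Y(f)-1)$, set to zero upon failure, is a supermartingale. Write $Z=Z_s(f)$, and let $Y,Y'$ be the values before and after a round.

- *A launch.* The count $\nu(f)$ increases with probability $n^{-1}\sum_ig_s(i,f)\le\lambda Z/n$, since $o_i\ge1$. The expected value of $Y'$ is at most $Y(1+\lambda Z/n)e^{-\lambda Z/n}\le Y$.

- *A step round with $f_s=f$.* Neither $\nu(f)$ nor $Z_s(f)$ changes, so $Y'\le Y$. The new value of $\omega(f)$ has expectation at most $\chi m/(m-s)\le2\chi$.

- *A step round with $f_s\ne f$.* We may assume $\rho_{s+1}\ge\rho_0/2$, so that $\tilde Y:=Ye^{-(\rho_s-\rho_{s+1})Z}\ge1$. Given a good $x_s$, the count increases with probability at most $u=u_s(f)$. By (11) and convexity in $u$, the conditional mean of $Y'$ is at most
$$\tilde Y(1+u)e^{u\rho_sz_s}\le\tilde Y(1+2ue^{\rho_sz_s}).$$
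Then (12) gives
$$\mathbb E_s[I_s(Y'-1)]\le\tilde Y\big(1+(\rho_s-\rho_{s+1})Z\big)-1\le Y-1.$$

This proves the claim. Initially, the sum of these supermartingales is $2\chi\sum_f(e^{\rho_0Z_0(f)}-1)\le4\epsilon\chi^2\mu$. Call $f$ a *cut* if $\sigma(f)$ is branching. On $\mathcal S$ no chosen instub remains open. There are at most $N+M$ rounds, so at the end

$$\mathbb E\Big[1(\mathcal S)\sum_{f\text{ a cut}}(2^{\nu(f)}-1)\Big]\le4\epsilon\chi^2\mu. \tag{18}$$

**Step 4: Conclusion.** Call a sampled walk *crowded* if it chooses a cut with $\nu(f)>k$. The arithmetic–geometric mean inequality gives $2^v-1\ge v2^{(v-1)/2}$ for $v\in\mathbb N$. By (18) and (16),

$$\mathbb E\big[1(\mathcal S)\,\#\{\text{crowded walks}\}\big]\le2^{-k/2}\cdot4\epsilon\chi^2\mu\le8\epsilon N.$$

If $f$ is not a cut, all walks choosing $f$ choose the same next instub. On $\mathcal S$ they all eventually reach a wall, so they stay together until they choose a common cut. Hence a walk that is not crowded chooses only instubs with $\nu(f)\le k$.

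On $\mathcal S$, the weights $R_d^j$ of the walks that are not crowded therefore sum to at most $kb\le\epsilon N$, simultaneously for all $|d|\le b$. The left side of (17) is at most $244\epsilon+8\epsilon+\epsilon$. ∎

### C. Proof of Lemma 3

Let $W$ consist of the outstubs of heavy agents and a fixed set $W_0$ of $\lceil\epsilon m/t\rceil$ outstubs. The hypothesis gives $t\le M$ and $|W_0|\le2\epsilon m/t$. Explore with one stopped walk until it ends, the exploration fails, or $t$ pairs have been revealed.

We first bound the time spent on pairs already revealed. Let $H_s(i)$ be the expected number of instub choices, with repetition, made by the $s$-walk from $i$. Extend $H_s$ to outstubs as for $g_s$, and put $\bar H_s=m^{-1}\sum_io_iH_s(i)$. Then $\bar H_0\le1$. On a good step,

$$H_{s+1}(i)=H_s(i)+g_s(i,f_s)H_{s+1}(x_s),$$

$$H_{s+1}(x_s)=H_s(x_s)\sum_{j\ge0}g_s(x_s,f_s)^j\le2H_s(x_s).$$

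Hence $\mathbb E_s[I_sH_{s+1}(x_s)]\le4\bar H_s$. Using (14),

$$\mathbb E_s[I_s\bar H_{s+1}]\le\bar H_s\Big(1+\frac{4z_s}\mu\Big)\le\bar H_se^{(\rho_s-\rho_{s+1})/\rho_0}.$$

So $\bar H_se^{\rho_s/\rho_0}1(\text{step $s$ is performed})$ is a supermartingale. Since $\rho_s\ge\rho_0/2$ at performed steps,

$$\mathbb E[\bar H_s1(\text{step $s$ is performed})]\le e^{1/2}<2.$$

Each step thus contributes at most $8$ further choices in expectation. Including the first choice, the expected number of choices during the exploration is at most $1+8(t-1)\le8t$.

Realize $x_0,\dots,x_{t-1}$ as the first entries of a uniform ordering of the outstubs, so that they are defined even if the exploration ends early. Attach to each $x_s$ an independent coin with its owner's success probability. Use this coin for the arrival made at step $s$. Consider the following events.

1. The exploration fails. This has probability at most $240\epsilon$ by Lemma 5.
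2. The walk makes more than $t/\epsilon$ choices during the exploration. This has probability at most $8\epsilon$.
3. Some $x_s$ lies in $W_0$. This has probability at most $2\epsilon$.
4. All $t$ attached coins fail. By Maclaurin's inequality for elementary symmetric means, this has probability at most $(1-\Phi(d))^t\le e^{-1/\epsilon}\le\epsilon$.
5. We have $\zeta<\infty$ and the coin at time $\zeta$ fails. This has probability at most $\epsilon$.

Outside these events, by time $t/\epsilon$ the walk has either reached a heavy agent or made all $t$ arrivals. In both cases a coin has succeeded, so $\tau_d\le t/\epsilon$. ∎

## Appendix IV. Proof of Proposition 1

Consider the chain on agents and bots that stays put with probability $1-\eta$ and otherwise follows a uniform incoming edge backwards. Let $Q$ be its transition matrix. In column vectors, (2) reads $\alpha_t=Q\alpha_{t-1}+(1-\eta)s_t$. With $\vartheta=T^{-1}\sum_{t=0}^{T-1}Q^ts_{T-t}$, iteration gives

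$$\alpha_T=(1-\eta)T\vartheta+Q^T\alpha_0,\qquad\alpha_T+\beta_T=(1-\eta)T\mathbf 1+Q^T(\alpha_0+\beta_0).$$

Since $\vartheta(i)\in[0,1]$, it follows that $|\theta_T(i)-\vartheta(i)|\le(\bar\alpha+\bar\beta)/((1-\eta)T)$.

The signals are independent and $Q$ is stochastic, so $\mathrm{Var}\,\vartheta(i)\le1/(4T)$. Also, $\mathbb E\,\vartheta(i)$ equals $\theta$ times the probability that the chain from $i$ is at an agent at time $U$. In particular it is at most $\theta$. The chain makes $J$ moves by that time, so the average of $\theta-\mathbb E\,\vartheta(i)\ge0$ over the agents is $\theta L(G,d)$. Both claims follow from the triangle inequality. ∎
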